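\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SCP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NB}{\mathcal{N}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}

\title{Ratchets, Cycles, and Chaos in Noisy Mean-Field Adam}
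\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a wide two-layer network is trained by noisy gradient descent, a free energy decreases, and convexity of the objective in the distribution of neurons leads to convergence under suitable confinement.
We show that this theory does not extend to Adam.
We work with the noisy mean-field diffusion model proposed by Huffman and Cohen, with arbitrary positive averaging rates, regularization parameter, and noise amplitude.
We first prove that noise turns Adam into a ratchet: in a slowly varying periodic potential, it drifts at a velocity proportional, to leading order, to the third moment of the slope.
Consequently, there is a confining potential of linear growth along which the objective tends to infinity almost surely.
We then consider regularized least squares for a two-layer network with an odd sigmoidal activation, fixed output weights, and no biases.
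Given any Lipschitz vector field pointing into a ball, we construct such a problem, with finitely many data points and depending on the hyperparameters, for which the rescaled predictions follow that vector field forever, up to a prescribed error on each time window of prescribed length.
In particular, there are problems of this kind with periodic solutions, with arbitrarily many stationary laws, and with chaotic dynamics, although each objective is convex in the distribution.
\end{abstract}

\maketitle

\section{Introduction}

The training objective of a two-layer network is a convex function of the distribution of its neurons.
Noise allows gradient descent to exploit this convexity.
The objective plus a multiple of the entropy decreases in time and is strictly convex, and under suitable regularity and confinement the distribution converges to its minimizer \cite{MMN,HRSS,NWS,Chizat}.
There is a parallel theory for gradient descent with momentum \cite{KCH,KRTY,CLRW}.
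Since networks are usually trained with Adam \cite{KB}, one would like to know whether the theory survives an adaptive step size.

Huffman and Cohen \cite{HC} recently studied the long-time behavior of mean-field Adam.
Without noise, they prove convergence to the set of equilibria under a sharp condition on the averaging rates, which the usual hyperparameters satisfy.
They also formulate a noisy system and show that, for certain one-dimensional potentials, no convex functional that is invariant under reflection of the position and attains a finite minimum is a strict Lyapunov functional \cite[Appendix~D]{HC}.
This rules out the classical free energy.
It leaves open whether some other functional decreases, and whether the noisy system converges on convex objectives.

We answer both questions in the negative, for all values of the hyperparameters.
In fact, with suitable training data, the predictions of the network can be made to follow any prescribed flow on a ball.

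\subsection{From Langevin dynamics to noisy Adam}

Let $Q$ be an objective on probability measures, and let $G(\nu,x)$ be the spatial gradient of its first variation.
The system of \cite{HC} is
\begin{equation}\label{eq:adam}
\begin{aligned}
\dd X_t&=-\frac{M_t}{\sqrt{V_t+\varepsilon}}\dd t,\\
\dd M_t&=\rho_1\bigl(G(\mu_t^x,X_t)-M_t\bigr)\dd t+\rho_1s\dd W_t,\\
\dd V_t&=\rho_2\bigl(G(\mu_t^x,X_t)^2+\sigma^2-V_t\bigr)\dd t,
\end{aligned}
\end{equation}
where $\mu_t^x=\Law(X_t)$, $W$ is a Brownian motion, and vector operations act on each coordinate.
It is a formal model of Adam with step size $h$, averaging coefficients $1-\rho_ih$, and additive gradient noise of variance $\sigma^2$, for which $s^2=h\sigma^2$; see \cite{MLPA} for diffusion approximations of this type.
All of our results concern \eqref{eq:adam}, and we make no claim about the discrete algorithm.

If $\sqrt{V_t+\varepsilon}$ is replaced by a constant $a$, the first two equations become kinetic Langevin dynamics at temperature $s^2/(2a)$.
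In \eqref{eq:adam}, the denominator grows with the squared force, so a neuron is colder on a steep slope than on a gentle one.
In an asymmetric periodic potential, it therefore crosses barriers more easily from one side.
Fine ripples in the objective can thus transport neurons in a direction unrelated to the large-scale gradient.

\subsection{Main contributions}

The following results hold for every $\rho_1,\rho_2,\varepsilon,s>0$ and $\sigma\geq0$.
The objectives that we construct depend on these parameters.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textit{The velocity of the ratchet.}
Theorem~\ref{thm:ratchet} gives the leading-order velocity of noisy Adam in a slowly varying periodic potential.
It does not depend on the averaging rates.
The same theorem provides a smooth confining potential of linear growth on which the objective tends to infinity from every initial state.
\item \textit{Universality for a two-layer network.}
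We consider regularized least squares for a network with fixed output weights, no biases, and an activation such as $\tanh$ or $\operatorname{erf}$.
For any Lipschitz vector field pointing into the unit ball of $\RR^k$, Theorem~\ref{thm:universal} constructs such a problem in input dimension $2k+1$ for which $k$ rescaled predictions approximately follow the vector field on every late time window.
Training starts from zero memory and a prescribed law with an exponential moment, for example a Gaussian.
\item \textit{Cycles, multiple equilibria, and chaos.}
Theorem~\ref{thm:dynamics} turns this approximation into exact statements for the same class of networks.
There are problems with periodic solutions, which exclude strict Lyapunov functionals without any assumption of convexity or symmetry.
There are also problems with arbitrarily many stationary laws, and problems with a return map that has the doubling map of the circle as a factor.
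\end{enumerate}

Both noise and adaptivity are involved.
Our objectives satisfy the hypotheses of \cite[Section~2]{HC}, so for $s=\sigma=0$ and $\rho_2\leq4\rho_1$ the objective converges from zero memory and any integrable initial position.
With noise and a constant denominator, the classical free energy is available.

The proof has three parts.
First, we construct an explicit correction of the position whose drift is constant to leading order.
This gives the velocity of the ratchet without any ergodic theory for the degenerate diffusion \eqref{eq:adam}.
Second, we modulate the ripples slowly in space to produce a prescribed drift, and we encode them in the labels of a data set.
An exponential moment estimate makes the resulting approximation valid on all time windows.
Third, we choose a drift that contracts the neurons toward their mean, while the feedback from the square loss leaves the mean free to follow the desired flow.

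\subsection{Related work}

\textit{Long-time behavior of Adam.}
Convergence of deterministic continuous-time Adam was proved in finite dimensions by Belotto da Silva and Gazeau \cite{BG} and Barakat and Bianchi \cite{BB}, and in the mean-field setting in \cite{HC}.
The periodic solutions in \cite{HC} require $\rho_2>4\rho_1$.
Nystr\"om \cite{Nystrom} studies invariant laws for a finite-dimensional Adam-type diffusion.
For the discrete algorithm, failure of convergence can be caused by asymmetric gradient samples \cite{RKK,DJ,HM} or by the finite step size \cite{FY}.
In \eqref{eq:adam}, time is continuous and the noise is additive and Gaussian, so neither mechanism is present.

\textit{Ratchets and homogenization.}
Transport caused by a position-dependent temperature goes back to B\"uttiker \cite{Buttiker} and Landauer \cite{Landauer}.
See \cite{Reimann} for a survey of Brownian motors and \cite{PS} for a homogenization approach to motor effects.
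Theorem~\ref{thm:ratchet} shows that the second-moment variable of Adam produces such a motor.
Its proof uses the perturbed test function method \cite{PSV}.

\textit{Complex dynamics in interacting systems.}
Periodic solutions of McKean--Vlasov equations with a non-gradient drift were constructed by Scheutzow \cite{Scheutzow} and by Lu\c con and Poquet \cite{LP}.
As in these works, we obtain a periodic law as a fixed point of a return map near a finite-dimensional cycle.
The realization of prescribed vector fields in infinite-dimensional dissipative systems is also an established technique \cite{Vakulenko}.
Our linear feedback uses the observation of Turing \cite{Turing} and Smale \cite{Smale} that a dissipative coupling can remove the stability of a non-gradient system.
What is new here is that the non-gradient drift is generated by the optimizer, from the gradient of a convex training objective.

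\subsection{Organization}

Section~\ref{sec:main} states the results.
Section~\ref{sec:ratchet} constructs the corrector and proves Theorem~\ref{thm:ratchet}.
Section~\ref{sec:reduction} reduces training to a deterministic transport equation, and Section~\ref{sec:universal} proves Theorems~\ref{thm:universal} and~\ref{thm:dynamics}.
The appendices contain an approximation lemma and the proof of well-posedness.

\section{Model and main results}\label{sec:main}

\subsection{Notation}

Throughout, $\rho_1,\rho_2,\varepsilon,s>0$ and $\sigma\geq0$ are fixed and arbitrary, and
\begin{equation*}
a\defeq\sqrt{\sigma^2+\varepsilon},\qquad\theta\defeq\frac{s^2}{2a}.
\end{equation*}
Thus $\theta$ is the temperature in a region where the force vanishes.
The state space is $E\defeq\RR^d\times\RR^d\times[0,\infty)^d$.
Spaces $\SCP(\cdot)$ of probability measures carry the weak topology, metrized by the bounded-Lipschitz distance $\dBL$, and $\mu^x$ is the position marginal of $\mu\in\SCP(E)$.
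The average of a $2\pi$-periodic function over a period is $\av{\cdot}$.
A law $\nu$ on $\RR^d$ has an \textit{exponential moment} if $\int e^{c|x|}\,\nu(\mathrm dx)<\infty$ for some $c>0$.

\subsection{The dynamics and its solutions}

A \textit{solution} of \eqref{eq:adam} is a continuous adapted process $Z=(X,M,V)$ with values in $E$, where $Z_0$ is independent of $W$.
We write $\mu_t=\Law(Z_t)$.
The solution has \textit{zero memory} if $M_0=V_0=0$, and $\mu_0$ is \textit{stationary} if $\mu_t=\mu_0$ for all $t$.
Let $\SCP_*$ be the set of $\mu\in\SCP(E)$ with $\int e^{c|m|}\dd\mu<\infty$ for every $c>0$.

\begin{prop}\label{prop:wp}
Suppose that $G$ is bounded and Lipschitz with respect to $\dBL(\nu,\nu')+|x-x'|$.
For each $\mu_0\in\SCP_*$, the system \eqref{eq:adam} has a unique solution, and $(t,\mu_0)\mapsto\mu_t$ is a continuous semiflow on $\SCP_*$.
If $G$ does not depend on the law, there is a unique solution for every $\mu_0\in\SCP(E)$.
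\end{prop}

The proof is given in Appendix~\ref{sec:wp}.
Every force below satisfies these hypotheses.

\subsection{First main result: transport in a periodic potential}

\begin{thm}\label{thm:ratchet}
Let $d=1$, let $u$ be smooth and $2\pi$-periodic, and let $U_0$ be smooth with bounded first and second derivatives.
Set
\begin{equation*}
U(x)\defeq\theta u(\lambda x)+\lambda^4U_0(x),
\qquad
c_u\defeq-\frac{\theta^3}{2a^3}\,\frac{\av{(u')^3}}{\av{e^u}\av{e^{-u}}}.
\end{equation*}
There is $C<\infty$ such that, for all sufficiently small $\lambda>0$, every solution of \eqref{eq:adam} with $G(\nu,x)=U'(x)$ satisfies
\begin{equation}\label{eq:velocity}
\limsup_{t\to\infty}\left|\frac{X_t}{t}-c_u\lambda^3\right|\leq C\lambda^4
\qquad\text{almost surely.}
\end{equation}
In particular, if $u(q)=\sin q-\sin2q$, $U_0(x)=\sqrt{1+x^2}$, and $\lambda$ is small, then $U$ is confining, but $\liminf_{t\to\infty}U(X_t)/t>0$ almost surely and there is no stationary law.
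\end{thm}

In the last example, $e^{-U/\theta}$ is integrable, so the system with constant denominator $a$ has a stationary Gibbs law.

\subsection{Second main result: universality for a two-layer network}

\begin{asmp}\label{asmp:phi}
The activation $\phi\in C^\infty(\RR)$ is odd, $\phi'(0)>0$, $|\phi'|\leq\phi'(0)$, and $|\phi'(t)|+|\phi''(t)|\leq C(1+t^2)^{-1}$.
\end{asmp}

Examples are $\tanh$, $\operatorname{erf}$, and $\arctan$.
We fix such an activation for the rest of the paper.

\begin{defn}
A \textit{regression problem} on $\RR^d$ consists of constants $\alpha,\gamma,R>0$ and finitely many pairs $(\xi_i,\ell_i)\in\RR^d\times\RR$, $1\leq i\leq n$, with repetitions allowed.
Its network and objective are
\begin{equation}\label{eq:Q}
f_\nu(\xi)\defeq\alpha\int\phi(x\cdot\xi)\,\nu(\mathrm dx),
\qquad
Q(\nu)\defeq\frac1{2n}\sum_{i=1}^n\bigl(f_\nu(\xi_i)-\ell_i\bigr)^2+\gamma\int\sqrt{R^2+|x|^2}\,\nu(\mathrm dx),
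\end{equation}
and its force is
\begin{equation}\label{eq:G}
G(\nu,x)=\frac\alpha n\sum_{i=1}^n\bigl(f_\nu(\xi_i)-\ell_i\bigr)\phi'(x\cdot\xi_i)\xi_i+\frac{\gamma x}{\sqrt{R^2+|x|^2}}.
\end{equation}
\end{defn}

The objective is convex along mixtures of probability measures.
Up to scale and an additive constant, the regularizer is the one used for the network in \cite{HC}.

Let $\BB$ be the closed unit ball of $\RR^k$.
We call a Lipschitz vector field $\Theta\colon\RR^k\to\RR^k$ \textit{inward} if $\Theta(z)\cdot z<0$ whenever $|z|=1$, and we denote its flow by $\Psi_\tau$.

\begin{thm}\label{thm:universal}
Let $\Theta$ be an inward vector field on $\RR^k$, let $\nu_0\in\SCP(\RR^{2k+1})$ have an exponential moment, and let $T,\delta>0$.
There are a regression problem on $\RR^{2k+1}$ and constants $c_1,c_2,c_3>0$ and $q_0\in\RR$ with the following properties.
For the solution of \eqref{eq:adam} with $\Law(X_0)=\nu_0$ and zero memory, set
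\begin{equation*}
\nu(\tau)\defeq\mu^x_{\tau/c_2},
\qquad
z(\tau)\defeq c_1\bigl(f_{\nu(\tau)}(\xi_1),\ldots,f_{\nu(\tau)}(\xi_k)\bigr).
\end{equation*}
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $|z(1)-\Psi_1(0)|\leq\delta$, and for every $\tau\geq1$,
\begin{equation*}
z(\tau)\in\BB,\qquad
\sup_{0\leq\tau'\leq T}\bigl|z(\tau+\tau')-\Psi_{\tau'}(z(\tau))\bigr|\leq\delta.
\end{equation*}
\item We have $c_3\theta\leq\delta$, and for every $\tau\geq1$,
\begin{equation*}
\bigl|c_3\bigl(Q(\nu(\tau))-q_0\bigr)-|z(\tau)|^2\bigr|\leq\delta.
\end{equation*}
\end{enumerate}
\end{thm}

By (ii), the objective varies on a scale that can be made arbitrarily large compared with the temperature.
The data are chosen adversarially, with a large output scale and possibly very large labels, and the time scale $1/c_2$ is long.
The theorem therefore limits what can be proved from convexity; it does not describe typical data.

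\subsection{Cycles, multiple equilibria, and chaos}

Following \cite{HC}, a function $\Phi\colon\SCP(E)\to(-\infty,\infty]$ is a \textit{strict Lyapunov functional} if, whenever $\Phi(\mu_0)<\infty$, the function $t\mapsto\Phi(\mu_t)$ is nonincreasing and is nonconstant unless $\mu_0$ is stationary.

\begin{thm}\label{thm:dynamics}
The following statements hold for the system \eqref{eq:adam}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $\nu_0\in\SCP(\RR^5)$ with an exponential moment, there is a regression problem on $\RR^5$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item from $\nu_0$ and zero memory, neither the vector of predictions nor the objective converges;
\item there is a solution for which $t\mapsto\mu_t$ is periodic and nonconstant, so there is no real-valued strict Lyapunov functional;
\item no lower semicontinuous strict Lyapunov functional is finite on all laws with a smooth, compactly supported density.
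\end{enumerate}
\item For each integer $j_0$, there is a regression problem on $\RR^3$ with at least $j_0$ stationary laws whose objective values are distinct.
\item There are a regression problem on $\RR^{13}$, a compact set $\KK'\subset\SCP_*$, and a continuous function $t_*\colon\KK'\to(0,\infty)$ such that $\mu_0\mapsto\mu_{t_*(\mu_0)}$ maps $\KK'$ into itself and has the doubling map of the circle as a topological factor.
\end{enumerate}
\end{thm}

Part (i)(c) covers lower semicontinuous functionals containing an entropy, which may be infinite on singular laws.

\section{The ratchet}\label{sec:ratchet}

The velocity in Theorem~\ref{thm:ratchet} has order $\lambda^3$, whereas the force has order $\lambda$ and the momentum has order one.
To detect it, we remove the larger terms by correcting the position.

\subsection{Normalization}

Let $m_*\defeq s\sqrt{\rho_1/2}$ and $x_*\defeq m_*/(\rho_1a)$, so that $m_*x_*=\theta$.
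In terms of the variables $\rho_1t$, $X/x_*$, $M/m_*$, $(V-\sigma^2)/m_*^2$ and the objective $Q/\theta$, the system \eqref{eq:adam} reads
\begin{equation}\label{eq:normal}
\dd X=-\frac{M}{\sqrt{1+\chi V}}\dd t,\qquad
\dd M=(G-M)\dd t+\sqrt2\dd W,\qquad
\dd V=\rho(G^2-V)\dd t,
\end{equation}
where $\rho\defeq\rho_2/\rho_1$ and $\chi\defeq m_*^2/a^2>0$.
This change of variables preserves the class of regression problems, and we use it in Sections~\ref{sec:ratchet}--\ref{sec:universal}.
The state space is now given by $v_i\geq-v_*$, where $v_*\defeq\sigma^2/m_*^2$, and there $1+\chi v_i\geq\varepsilon/a^2$.
Zero memory means $M_0=0$ and $V_{0,i}=-v_*$.
At a point where the force has the value $g\in\RR^d$, the generator is
\begin{equation*}
\LL_g\defeq\sum_{i=1}^d\left(-\frac{m_i}{\sqrt{1+\chi v_i}}\,\partial_{x_i}+(g_i-m_i)\partial_{m_i}+\partial_{m_i}^2+\rho(g_i^2-v_i)\partial_{v_i}\right).
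\end{equation*}
If $|G_i|\leq1$ for every $i$, variation of constants gives
\begin{equation}\label{eq:OU}
|M_t|\leq e^{-t}|M_0|+\sqrt d+|O_t|,\qquad O_t\defeq\sqrt2\int_0^te^{-(t-t')}\dd W_{t'},
\end{equation}
where the coordinates of $O_t$ are independent Gaussians of variance at most one.

\subsection{The corrector}

Let $d=1$, and let $u(q;A)$ be smooth and $2\pi$-periodic in $q$, with a finite-dimensional parameter $A$.
With primes denoting derivatives in $q$, set
\begin{equation}\label{eq:c}
F\defeq u',\qquad\psi\defeq\frac{e^u}{\av{e^u}},\qquad
c(A)\defeq-\frac{\chi\av{F^3}}{2\av{e^u}\av{e^{-u}}}.
\end{equation}
We use the variables $q=\lambda x$ and $w=v/\lambda^2$.

\begin{lem}\label{lem:corrector}
There is a smooth function $h=h_\lambda(q,m,w;A)$ such that, for $g=\lambda F+\lambda^3g_*$ and small $\lambda$,
\begin{gather}
|h-q|+|\partial_Ah|+\lambda^{-1}|\partial_mh|\leq C(1+m^4),\label{eq:h-size}\\
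\bigl|\LL_gh-\lambda^4\bigl(c(A)-g_*\psi\bigr)\bigr|\leq C\lambda^5(1+|m|^5).\label{eq:h-drift}
\end{gather}
The constant is uniform for $q,m\in\RR$ and for $A$, $w$, and $g_*$ in bounded sets.
\end{lem}

\begin{proof}
\textit{Step 1: expand the generator.}
For $g_*=0$, Taylor's formula gives
\begin{equation*}
\LL_g=\mathsf L_0+\lambda\mathsf L_1+\lambda^3\mathsf L_3+O(\lambda^5|m|)\,\partial_q,
\end{equation*}
where
\begin{equation*}
\mathsf L_0\defeq\partial_m^2-m\partial_m+\rho(F^2-w)\partial_w,\qquad
\mathsf L_1\defeq-m\partial_q+F\partial_m,\qquad
\mathsf L_3\defeq\frac\chi2mw\,\partial_q.
\end{equation*}
Put $\tilde w\defeq w-F^2$, and let $\He_j(m)$ be the monic Hermite polynomials, so that $\He_2=m^2-1$ and $\He_3=m^3-3m$.
The operator $\mathsf L_0$ commutes with multiplication by functions of $q$, and
\begin{equation}\label{eq:eigen}
\mathsf L_0(\He_j\tilde w^l)=-(j+\rho l)\He_j\tilde w^l.
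\end{equation}

\textit{Step 2: solve the first three orders.}
Since $\av{1/\psi}=\av{e^u}\av{e^{-u}}$, the definition of $c=c(A)$ ensures that
\begin{equation}\label{eq:Gamma}
\Gamma'=\frac c\psi+\frac\chi2F^3-\frac{\chi}{1+\rho}FF'
\end{equation}
has a periodic solution.
Because $\av\psi=1$, there is a unique choice of its additive constant for which $h_*'=(\Gamma-F'+\chi F^2/2)\psi$ has a periodic solution.
Normalize $h_*(0)=0$, and define
\begin{gather*}
h_0\defeq\int_0^q\psi,\qquad h_1\defeq-m\psi,\qquad h_2\defeq\frac12\He_2F\psi+h_*,\\
h_3\defeq-\frac16\He_3\,(F\psi)'-m\Gamma\psi+\frac{\chi}{2(1+\rho)}m\tilde w\psi.
\end{gather*}
Using $\psi'=F\psi$, $m\He_2=\He_3+2m$, and \eqref{eq:eigen}, we find
\begin{align*}
\mathsf L_1h_0&=-m\psi=-\mathsf L_0h_1,\\
\mathsf L_1h_1&=\He_2F\psi=-\mathsf L_0h_2,\\
\mathsf L_1h_2+\mathsf L_3h_0&=-\frac12\He_3\,(F\psi)'-m\Gamma\psi+\frac\chi2m\tilde w\psi=-\mathsf L_0h_3.
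\end{align*}

\textit{Step 3: identify the drift.}
Expand $\mathsf L_1h_3+\mathsf L_3h_1$ in the polynomials $\He_j\tilde w^l$.
The coefficient with $j=l=0$ is obtained by setting $\tilde w=0$ and averaging over a standard Gaussian $m$.
The first term of $h_3$ contributes nothing, the second contributes $(\Gamma\psi)'-F\Gamma\psi=\Gamma'\psi$, and the third contributes $\chi FF'\psi/(1+\rho)$ because $\partial_q\tilde w=-2FF'$.
The term $\mathsf L_3h_1$ contributes $-\chi F^3\psi/2$.
By \eqref{eq:Gamma}, the sum is $c$.
All other eigenvalues in \eqref{eq:eigen} are nonzero, so there is a polynomial $h_4$ in $(m,w)$, of degree at most four in $m$, such that
\begin{equation*}
\mathsf L_0h_4+\mathsf L_1h_3+\mathsf L_3h_1=c.
\end{equation*}

Set $h\defeq\sum_{j=0}^4\lambda^jh_j$.
The function $h_0-q$ and the coefficients of $h_1,\ldots,h_4$ are smooth in $(q,A)$ and periodic in $q$.
This gives \eqref{eq:h-size}, and \eqref{eq:h-drift} for $g_*=0$.
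A nonzero $g_*$ adds the terms
\begin{equation*}
\lambda^3g_*\partial_mh+\rho(2\lambda^2Fg_*+\lambda^4g_*^2)\partial_wh.
\end{equation*}
Since $\partial_mh_1=-\psi$ and $h_0,h_1,h_2$ do not depend on $w$, they equal $-\lambda^4g_*\psi+O(\lambda^5(1+m^4))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratchet}]
Condition on $Z_0$ and pass to the normalized variables, in which the wave number is $\lambda x_*$.
We denote it again by $\lambda$ until the last paragraph of the proof.
The force is $\lambda F+\lambda^3g_*$ with $g_*=O(\lambda)$.
By the third equation in \eqref{eq:normal}, after a finite time $|V_t|/\lambda^2$ is bounded by a constant independent of $\lambda$ and $Z_0$.
From this time on, apply It\^o's formula to the function $h$ of Lemma~\ref{lem:corrector}.

By \eqref{eq:OU} and the ergodic theorem for the Ornstein--Uhlenbeck process, the long-time averages of each power of $|M_t|$ are almost surely bounded by a deterministic constant.
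The martingale term has quadratic variation $O(t)$ and is therefore $o(t)$.
Also $M_t^4=o(t)$, by the Borel--Cantelli lemma applied to the maxima of $|O_t|$ on unit intervals.
Hence \eqref{eq:h-size} and \eqref{eq:h-drift} give $\limsup_{t\to\infty}|X_t/t-c\lambda^3|\leq C\lambda^4$.

In the original variables, the leading velocity is $\rho_1x_*^4c\lambda^3$.
Since $\rho_1x_*^4\chi=\theta^3/a^3$, this proves \eqref{eq:velocity}.
For $u=\sin q-\sin2q$, we have $\av{(u')^3}=-3/2$ and $c_u>0$.
Thus $X_t$ tends to infinity at a positive speed from every initial law, which gives the remaining assertions.
\end{proof}

\subsection{Modulated ripples}

We now vary the shape of the ripples on a much longer spatial scale.
Let
\begin{equation*}
\Omega(m)\defeq e^{|m|^2/4}.
\end{equation*}

\begin{prop}\label{prop:ripples}
Let $b\in C_c^\infty(\RR^d;\RR^d)$ be even, and let $H_0,\delta>0$.
There are $\eta,C>0$ such that the following holds for all small $\lambda$, with
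\begin{equation*}
\zeta\defeq\lambda^5,\qquad\beta\defeq\tfrac34\chi\eta^3\lambda^3,\qquad\omega\defeq\zeta\beta.
\end{equation*}
There are an odd function $U\in C_c^\infty(\RR^d)$ with $|U|\leq C$ and a smooth $\RR^d$-valued function $\Upsilon(x,m,v)$ such that, whenever $g=\nabla U(x)+\beta H$ with $|H|\leq H_0$, we have $\max_i|g_i|\leq\lambda$.
If also $\max_i|v_i|\leq\lambda^2$, then
\begin{gather}
|\Upsilon|\leq C\lambda^4\Omega^{1/3},\qquad|\nabla_m\Upsilon|\leq C\lambda^5\Omega^{1/3},\label{eq:Y-size}\\
\bigl|\LL_g(\zeta x+\Upsilon)-\omega\bigl(b(\zeta x)-H\bigr)\bigr|\leq\omega(\delta+C\lambda\Omega).\label{eq:Y-drift}
\end{gather}
\end{prop}

\begin{proof}
For $A=(A_1,A_2)$, let $u(q;A)\defeq\eta(A_1\sin q-A_2\sin2q)$.
Then $\av{F^3}=-\frac32\eta^3A_1^2A_2$, so
\begin{equation*}
c(A)=\frac34\chi\eta^3\frac{A_1^2A_2}{\av{e^u}\av{e^{-u}}}.
\end{equation*}
Choose an even $\kappa\in C_c^\infty(\RR^d;[0,1])$ equal to one on the support of $b$, put $A^i\defeq(\kappa,b_i)$, and define
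\begin{equation*}
U(x)\defeq\sum_{i=1}^du\bigl(\lambda x_i;A^i(\zeta x)\bigr),
\qquad
\Upsilon_i\defeq\lambda^4h\bigl(\lambda x_i,m_i,v_i/\lambda^2;A^i(\zeta x)\bigr)-\zeta x_i.
\end{equation*}
Derivatives of the modulation have order $\zeta=\lambda^5$.
Therefore $g_i=\lambda F+\lambda^3g_*$ with $g_*=\frac34\chi\eta^3H_i+O(\lambda^2)$.
For small $\eta$ we have $|F|\leq1/2$, and then $|g_i|\leq\lambda$ for small $\lambda$.
The bounds \eqref{eq:Y-size} follow from \eqref{eq:h-size}.

The dependence of $A^i$ on $x$ adds $O(\lambda^5(1+|m|^5))$ to $\LL_gh$.
Since $\kappa^2b_i=b_i$, Lemma~\ref{lem:corrector} gives
\begin{equation*}
\LL_g(\zeta x_i+\Upsilon_i)=\omega\left(\frac{b_i(\zeta x)}{\av{e^u}\av{e^{-u}}}-H_i\psi\right)+O(\omega\lambda\Omega),
\end{equation*}
where the implied constant depends on $\eta$.
As $\eta\to0$, both $\psi$ and $\av{e^u}\av{e^{-u}}$ tend to one, uniformly in $q$ and bounded $A$.
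Choosing $\eta$ small in terms of $b$, $H_0$, and $\delta$ proves \eqref{eq:Y-drift}.
\end{proof}

\section{Reduction of training to a transport equation}\label{sec:reduction}

From now on $d=2k+1$, and we write $y=(y^0,y^1,y^2)\in\RR\times\RR^k\times\RR^k$.
We show that the rescaled position of a neuron can be made to follow the equation
\begin{equation}\label{eq:limit}
\frac{\mathrm d}{\mathrm dt}\bar Y_t=b(\bar Y_t)-\bar Y_t-\frac12\bigl(0,\EE\bar Y_t^1,0\bigr).
\end{equation}
The three terms come from the ripples, the regularizer, and the square loss at $k$ repeated inputs.
For Lipschitz $b$, this is a globally Lipschitz differential equation in the space of integrable random vectors.

\begin{prop}\label{prop:reduction}
Let $b\colon\RR^d\to\RR^d$ be even, Lipschitz, and compactly supported, with $|b|\leq b_0$.
Let $\nu_0$ have an exponential moment, and let $T_1,\delta_1>0$.
There are a regression problem, constants $\zeta,\omega,c_1>0$, $c_4\in(0,\delta_1]$, and $q_1\in\RR$, and a compact, convex, forward invariant set $\KK_0\subset\SCP_*$ with the following properties, where
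\begin{equation*}
Y\defeq\zeta X,\qquad p(\mu)\defeq c_1\bigl(f_{\mu^x}(\xi_1),\ldots,f_{\mu^x}(\xi_k)\bigr).
\end{equation*}
\begin{enumerate}[label=\textup{(\roman*)}]
\item On $\KK_0$, the moment $\EE e^{|Y|}$ is bounded by a constant depending only on $b_0$.
If $|y|\leq5$, then $\KK_0$ contains every law supported in a sufficiently small neighborhood of $(y/\zeta,0,0)$.
\item If $\mu_0\in\KK_0$ and $\bar Y$ solves \eqref{eq:limit} with $\bar Y_0=Y_0$, then
\begin{equation}\label{eq:compare}
\EE|Y_{t/\omega}-\bar Y_t|\leq\delta_1,\qquad0\leq t\leq T_1.
\end{equation}
\item The solution starting from $\nu_0$ with zero memory satisfies \eqref{eq:compare} with $\bar Y_0=0$, and $\mu_t\in\KK_0$ for $t\geq1/\omega$.
\item For $\mu\in\KK_0$,
\begin{equation*}
|p(\mu)-\EE Y^1|\leq\delta_1,\qquad
\left|c_4\bigl(Q(\mu^x)-q_1\bigr)-\tfrac12\EE|Y|^2-\tfrac14|\EE Y^1|^2\right|\leq\delta_1.
\end{equation*}
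\end{enumerate}
\end{prop}

\begin{proof}
Fix $K_0\geq8e^6$ so large that
\begin{equation}\label{eq:K0}
R_0e^{R_0+1}\leq\frac{K_0}2,\qquad\text{where }R_0\defeq b_0+5+\frac12\log(4K_0).
\end{equation}
This is possible because the left-hand side is $O(\sqrt{K_0}\log K_0)$.
We then choose small parameters $\vartheta$, $\delta_2\leq1/2$, $\lambda$, and $1/N$, in this order.

\textit{Step 1: construction of the data.}
By mollification, choose an even $\tilde b\in C_c^\infty$ with $|\tilde b|\leq b_0$ and $|\tilde b-b|\leq\delta_2$.
Apply Proposition~\ref{prop:ripples} to $\tilde b$, with accuracy $\delta_2$ and
\begin{equation*}
H_0\defeq1+\frac1\vartheta\left(1+\frac{\sqrt k\,\|\phi\|_\infty}{\phi'(0)}\right).
\end{equation*}
By Lemma~\ref{lem:ridge}, there is $\widetilde U(x)=\sum_{i=1}^{n_0}a_i\phi(x\cdot\xi_i')$ with $|\nabla\widetilde U-\nabla U|\leq\beta\delta_2$ on $\RR^d$.

Let $e_1,\ldots,e_k$ be the coordinate vectors of the $y^1$ block.
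The data consist of $N$ copies of each input $\xi_j\defeq\vartheta\zeta e_j$ with label zero, and one copy of each $\xi_i'$ with label $-na_i/\alpha$, where $n=kN+n_0$.
The remaining constants are defined by
\begin{equation*}
\frac{\alpha^2N}{n}\vartheta^2\zeta\phi'(0)^2=\frac\beta2,\qquad
\gamma=\frac\beta\vartheta,\qquad R=\frac1{\vartheta\zeta},\qquad c_1=\frac1{\alpha\vartheta\phi'(0)}.
\end{equation*}
Then $p_j=\EE\phi(\vartheta Y_j^1)/(\vartheta\phi'(0))$, and Assumption~\ref{asmp:phi} gives $|p|\leq\EE|Y|$.
With $y=\zeta x$, the force \eqref{eq:G} is $G=\nabla U(x)+\beta H$, where
\begin{equation}\label{eq:H}
H=\frac{y}{\sqrt{1+\vartheta^2|y|^2}}+\frac12\sum_{j=1}^kp_j\frac{\phi'(\vartheta y_j^1)}{\phi'(0)}e_j+H_*.
\end{equation}
Here $\beta H_*$ is the sum of $\nabla\widetilde U-\nabla U$ and the terms containing $f_\nu(\xi_i')$.
The latter are uniformly $O(\alpha^2/n)=O(1/N)$.
Thus $|H_*|\leq2\delta_2$ for large $N$, and $|H|\leq H_0$ for every position and every law.
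In particular, $|G_i|\leq\lambda$, and the condition $\max_i|v_i|\leq\lambda^2$ is preserved by the dynamics.

\textit{Step 2: an invariant set of laws.}
Let $J(y)\defeq\exp\sqrt{1+|y|^2}$, so that $|\nabla J|\leq J$ and $\|\nabla^2J\|\leq2J$.
We have $\LL_g\Omega=(d/2-|m|^2/4+g\cdot m/2)\Omega$.
Moreover, $|\dot y|\leq2\zeta|m|$ when $\max_i|v_i|\leq\lambda^2$, which we assume in this step.
Hence there is $C_d>1$, depending only on $d$, such that
\begin{equation}\label{eq:Omega}
\LL_G\Omega\leq C_d-\Omega,\qquad\LL_G(J\Omega)\leq J(C_d-\Omega).
\end{equation}
The first inequality holds for all $v$.
Put $\varpi\defeq\omega\sqrt\lambda$, which has order $\lambda^{17/2}$, and define
\begin{equation*}
\VV\defeq J(y)+\nabla J(y)\cdot\Upsilon+\varpi J(y)\Omega(m).
\end{equation*}
By \eqref{eq:Y-size} and the inequality $\lambda^4\Omega^{1/3}\leq\lambda+\lambda^{10}\Omega$, for small $\lambda$,
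\begin{equation}\label{eq:V-equiv}
\tfrac12J(1+\varpi\Omega)\leq\VV\leq2J(1+\varpi\Omega).
\end{equation}
Since $\LL_G$ is of first order in $x$,
\begin{equation*}
\LL_G\VV=\nabla J\cdot\LL_G(y+\Upsilon)+\Upsilon\cdot\nabla^2J\,\dot y+\varpi\LL_G(J\Omega).
\end{equation*}
The middle term is $O(\omega\lambda J\Omega)$.
Thus \eqref{eq:Y-drift} and \eqref{eq:Omega} give, for small $\lambda$,
\begin{equation}\label{eq:V-first}
\LL_G\VV\leq\omega\bigl(\nabla J\cdot(\tilde b-H)+J\bigr)-\tfrac12\varpi J\Omega.
\end{equation}

Suppose that the current law satisfies $\EE|Y|\leq\log(4K_0)$.
By \eqref{eq:H},
\begin{equation*}
\nabla J\cdot(\tilde b-H)\leq J\left(R_0-4-\frac{|y|^2}{\sqrt{1+|y|^2}\sqrt{1+\vartheta^2|y|^2}}\right).
\end{equation*}
The fraction increases with $|y|$, and for small $\vartheta$ it is at least $R_0-2$ at $|y|=R_0$.
Using \eqref{eq:K0} on the ball $|y|\leq R_0$, we obtain $\nabla J\cdot(\tilde b-H)\leq-2J+K_0/2$ everywhere.
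Together with \eqref{eq:V-equiv}, \eqref{eq:V-first}, and $\omega\leq1/2$, this yields
\begin{equation}\label{eq:V-drift}
\LL_G\VV\leq\frac\omega2(K_0-\VV).
\end{equation}

Let $\KK_0$ consist of the laws supported on $\{\max_i|v_i|\leq\lambda^2\}$ with $\EE\Omega\leq C_d$ and $\EE\VV\leq K_0$.
This set is convex, tight, and closed.
On it, $\EE e^{|Y|}\leq2K_0$, and hence $\EE|Y|\leq\log(2K_0)$.
Consider a solution starting in $\KK_0$.
The function $t\mapsto\EE|Y_t|$ is continuous.
Up to the first time at which it equals $\log(4K_0)$, It\^o's formula with localization and Fatou's lemma, applied to \eqref{eq:Omega} and \eqref{eq:V-drift}, shows that $\mu_t\in\KK_0$.
There is therefore no such time, and $\KK_0$ is forward invariant.
At $(y/\zeta,0,0)$ with $|y|\leq5$, we have $\Omega=1<C_d$ and $\VV\leq4e^6<K_0$.
This proves (i).

\textit{Step 3: comparison with the limit equation.}
On $\KK_0$, all moments of $Y$ are bounded in terms of $K_0$.
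Since $\phi''$ is bounded, we have
\begin{equation}\label{eq:linearize}
|p-\EE Y^1|\leq C'\vartheta,\qquad
\EE\bigl|H-Y-\tfrac12(0,\EE Y^1,0)\bigr|\leq C'\vartheta+2\delta_2,
\end{equation}
where $C'$ depends only on $K_0$, $k$, and $\phi$.
Apply It\^o's formula to $Y+\Upsilon$ on $[0,t/\omega]$.
By \eqref{eq:Y-size} and $\EE\Omega\leq C_d$, we have $\EE|\Upsilon|=O(\lambda^4)$, and the martingale term has variance $O(\lambda^{10}t/\omega)=O(\lambda^2t)$.
Consequently, \eqref{eq:Y-drift} and \eqref{eq:linearize} show that $t\mapsto Y_{t/\omega}$ satisfies the integral form of \eqref{eq:limit} on $[0,T_1]$ with an error whose $L^1$ norm is at most
\begin{equation*}
T_1(C'\vartheta+4\delta_2)+O(\lambda).
\end{equation*}
Gronwall's inequality, with a constant depending only on $b$ and $T_1$, gives \eqref{eq:compare} with $\delta_1/2$ in place of $\delta_1$ when the parameters are small enough.
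This proves (ii).

\textit{Step 4: zero initial memory.}
For this solution, $-v_*e^{-\rho t}\leq V_{t,i}\leq\lambda^2$.
Hence $|V_{t_0,i}|\leq\lambda^2$ at the time $t_0\defeq\rho^{-1}\log(2+v_*\lambda^{-2})$.
For $t\leq t_0$,
\begin{equation*}
|Y_t|\leq\zeta|X_0|+\frac{a\zeta}{\sqrt\varepsilon}\int_0^{t_0}|M_{t'}|\dd t'.
\end{equation*}
As $\lambda\to0$, we have $\zeta t_0\to0$.
The exponential moment of $\nu_0$, Jensen's inequality in time, and \eqref{eq:OU} therefore give $\sup_{t\leq t_0}\EE e^{3|Y_t|}\to1$.
By \eqref{eq:OU}, $\EE\Omega(M_t)^{3/2}$ is bounded, and by \eqref{eq:Omega}, $\EE\Omega(M_t)\leq C_d$.
H\"older's inequality and \eqref{eq:V-equiv} now give $\EE\VV(Z_{t_0})\leq2e+o(1)$, so $\mu_{t_0}\in\KK_0$.
Since $\omega t_0\to0$ and $\sup_{t\leq t_0}\EE|Y_t|\to0$, assertion (iii) follows from Step~3 and continuous dependence for \eqref{eq:limit}.

\textit{Step 5: the objective.}
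The first bound in (iv) is contained in \eqref{eq:linearize}.
Let $c_4\defeq\zeta/\beta=O(\lambda^2)$.
Expanding the squares in \eqref{eq:Q} gives, for a constant $q_1$,
\begin{equation*}
c_4(Q-q_1)=\EE\frac{\sqrt{1+\vartheta^2|Y|^2}-1}{\vartheta^2}+\frac14|p|^2+c_4\EE\widetilde U(X)+O(1/N).
\end{equation*}
The first term differs from $\EE|Y|^2/2$ by at most $\vartheta^2\EE|Y|^4$.
Both $U$ and $\widetilde U$ vanish at the origin, so $c_4|\widetilde U(X)|\leq c_4\|U\|_\infty+\delta_2|Y|$.
This completes (iv).
\end{proof}

\section{Proofs of universality and its consequences}\label{sec:universal}

Fix an inward vector field $\Theta$ with Lipschitz constant $L$, and set
\begin{equation*}
y_z\defeq(3,z,3z),\qquad z\in\RR^k.
\end{equation*}
We choose $b$ so that solutions of \eqref{eq:limit} concentrate at a point $y_z$, with $z$ moving slowly along $\Theta$.
The coordinate $y^0$ is needed because $b$ must be even.

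\subsection{A contracting drift with prescribed mean dynamics}

\begin{lem}\label{lem:b}
There is $C_0\geq1$, depending only on $\Theta$, such that for all small $\varsigma>0$ there is an even, Lipschitz, compactly supported $b$ with $|b|\leq C_0$ and the following properties.
Let $\bar Y$ solve \eqref{eq:limit}, and put $z_\tau\defeq\EE\bar Y^1_{\tau/\varsigma}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $z\in\BB$, $\EE|\bar Y_0-y_z|\leq r$, and $C_0re^{L\tau}<1$, then
\begin{equation*}
|z_\tau-\Psi_\tau(z)|\leq C_0re^{L\tau},\qquad\EE|\bar Y_{\tau/\varsigma}-y_{z_\tau}|\leq e^{-\tau/(10\varsigma)}.
\end{equation*}
\item If $\bar Y_0=0$, then $|z_\tau-\Psi_\tau(0)|\leq C_0\varsigma$ and $|\bar Y_{\tau/\varsigma}-y_{z_\tau}|=3e^{-\tau/\varsigma}$ for all $\tau\geq0$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{Step 1: construction of $b$.}
Write $y'=(y^1,y^2)$, and define
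\begin{equation*}
\mathsf Ay'\defeq\bigl(\tfrac12y^2,\tfrac32(y^2-y^1)\bigr),\qquad\widehat\Theta\defeq(\Theta,3\Theta).
\end{equation*}
The $2\times2$ matrix defining $\mathsf A$ has trace $3/2$ and determinant $3/4$, so its eigenvalues are nonreal and have modulus $\sqrt3/2$.
Thus $\mathsf A$ has operator norm $\sqrt3/2<9/10$ for some inner product norm $|\cdot|_{\mathsf A}$.
Let $\kappa_1(t)\defeq\max\{-1,\min\{t,1\}\}$ and $\kappa_2(t)\defeq\max\{0,\min\{t-1,1\}\}$.
On the set $\{|y^0|\leq4,\ |y'|\leq5\}$, define the even map
\begin{equation*}
b(y)\defeq\Bigl(3,\ \kappa_1(y^0)\mathsf Ay'+\varsigma\kappa_2(y^0)\widehat\Theta(y^1)+\varsigma\kappa_2(-y^0)\widehat\Theta(-y^1)\Bigr).
\end{equation*}
For a large fixed $\Lambda$ and all small $\varsigma$, it is $9/10$-Lipschitz in the norm $|y|_*\defeq(\Lambda^2|y^0|^2+|y'|_{\mathsf A}^2)^{1/2}$.
This remains true if we also set $b=0$ outside a large ball independent of $\varsigma$.
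Extend $b$ to $\RR^d$ with the same Lipschitz constant by Kirszbraun's theorem, and replace it by $(b(y)+b(-y))/2$.
The result is bounded independently of $\varsigma$.

\textit{Step 2: concentration.}
The last term of \eqref{eq:limit} is the same for all sample paths.
The $|\cdot|_*$ distance between two paths therefore decays at rate at least $1/10$.
In the setting of (i), with $\bar y_t\defeq\EE\bar Y_t$, this gives
\begin{equation}\label{eq:spread}
\EE|\bar Y_t-\bar y_t|+|\EE b(\bar Y_t)-b(\bar y_t)|\leq Cre^{-t/10}.
\end{equation}

\textit{Step 3: motion of the mean.}
Put $D\defeq\bar y^2-3\bar y^1$.
As long as $\bar y_t$ is within distance one of $\{y_z:z\in\BB\}$, we have $2\leq\bar y^0\leq4$ and $|\bar y'|\leq5$.
Up to errors bounded by $Cre^{-t/10}$, the mean then satisfies
\begin{equation}\label{eq:mean}
\dot{\bar y}^0=3-\bar y^0,\qquad\dot D=-D,\qquad\dot{\bar y}^1=\tfrac12D+\varsigma\Theta(\bar y^1).
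\end{equation}
Hence $|\bar y^0_t-3|+|D_t|\leq Cre^{-t/10}$, and Gronwall's inequality gives $|\bar y^1_t-\Psi_{\varsigma t}(z)|\leq Cre^{L\varsigma t}$.
The ball $\BB$ is forward invariant under $\Psi$.
For $C_0$ large, these bounds and $C_0re^{L\tau}<1$ therefore keep the mean in the required region up to time $\tau/\varsigma$.
Together with \eqref{eq:spread}, they prove (i).

If $\bar Y_0=0$, the solution is deterministic and $\bar y^0_t=3(1-e^{-t})$.
The component $\bar y'$ vanishes until $\bar y^0=1$, after which $\kappa_1(\bar y^0)=1$.
Thus $D\equiv0$ and $\dot{\bar y}^1=\varsigma\kappa_2(\bar y^0)\Theta(\bar y^1)$.
Since $\kappa_2(\bar y^0_t)=1$ for $t\geq\log3$, this proves (ii).
\end{proof}

\subsection{Proof of the universality theorem}

Given $\nu_0$, $T\geq2$, and $\delta\in(0,1)$, choose $\varsigma<1$ so small that Lemma~\ref{lem:b} applies and $3e^{-1/(10\varsigma)}+C_0\varsigma\leq\delta/2$.
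Apply Proposition~\ref{prop:reduction} to the resulting $b$, with $b_0=C_0$, $T_1=T/\varsigma$, and $\delta_1=\delta/20$.
Let $S_\tau$ be the solution map $\mu_0\mapsto\mu_{\tau/(\varsigma\omega)}$, and define
\begin{equation*}
\NB(z,r)\defeq\{\mu\in\KK_0:\EE|Y-y_z|\leq r\}.
\end{equation*}
By uniform integrability, $\EE|Y-y_z|$ is continuous in $(\mu,z)\in\KK_0\times\RR^k$.
The sets $\NB(z,r)$ are compact and convex, and they are nonempty for $z\in\BB$.

\begin{lem}\label{lem:track}
There are $C_1\geq1$, depending only on $\Theta$, and constants $c_3\in(0,\delta]$ and $q_0$, such that the following holds.
If $z\in\BB$, $\mu\in\NB(z,r)$, $0\leq\tau\leq T$, and $C_1re^{L\tau}<1$, then
\begin{gather}
|p(S_\tau\mu)-\Psi_\tau(z)|\leq C_1re^{L\tau}+\delta,\label{eq:track}\\
S_\tau\mu\in\NB\bigl(p(S_\tau\mu),\delta\bigr)\quad\text{if }\tau\geq1,\label{eq:focus}\\
\bigl|c_3\bigl(Q(\mu^x)-q_0\bigr)-|z|^2\bigr|\leq C_1\sqrt r+\delta.\label{eq:loss}
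\end{gather}
For $1\leq\tau\leq T$, \eqref{eq:track} and \eqref{eq:focus} also hold for the law with position marginal $\nu_0$ and zero memory, with $z=0$ and $r=0$.
\end{lem}

\begin{proof}
Proposition~\ref{prop:reduction}(ii)--(iv) gives $|p(S_\tau\mu)-z_\tau|\leq2\delta_1$ in both cases.
Thus \eqref{eq:track} follows from Lemma~\ref{lem:b}.
Since $|y_z-y_{z'}|=\sqrt{10}\,|z-z'|$, for $\tau\geq1$ the law $S_\tau\mu$ satisfies
\begin{equation*}
\EE|Y-y_{p(S_\tau\mu)}|\leq\delta_1+\frac\delta2+2\sqrt{10}\,\delta_1\leq\delta,
\end{equation*}
which is \eqref{eq:focus}.
Finally, the Cauchy--Schwarz inequality and the moment bound on $\KK_0$ give
\begin{equation*}
\tfrac12\EE|Y|^2+\tfrac14|\EE Y^1|^2=\tfrac92+\tfrac{21}4|z|^2+O(\sqrt r)
\end{equation*}
on $\NB(z,r)$, with a constant depending only on $\Theta$.
Proposition~\ref{prop:reduction}(iv) yields \eqref{eq:loss} with $c_3=4c_4/21$.
\end{proof}

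Define the compact set
\begin{equation*}
\KK\defeq\bigl\{\mu\in\KK_0:p(\mu)\in\BB,\ \mu\in\NB(p(\mu),\delta)\bigr\},
\qquad\text{and let }\delta'\defeq(1+C_1e^{LT})\delta.
\end{equation*}
Since $\Theta$ is inward, $\Psi_1(\BB)$ is a compact subset of the open ball and contains $\Psi_\tau(\BB)$ for $\tau\geq1$.
We always take $\delta$ so small that $\delta'$ is less than its distance from the unit sphere.
Lemma~\ref{lem:track} with $r=\delta$ then gives $S_\tau\KK\subset\KK$ for $1\leq\tau\leq2$.
Therefore
\begin{equation}\label{eq:K}
S_\tau\KK\subset\KK\quad(\tau\geq1),
\qquad
|p(S_\tau\mu)-\Psi_\tau(p(\mu))|\leq\delta'\quad(\mu\in\KK,\ 0\leq\tau\leq T).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We may assume $T\geq2$.
By the last assertion of Lemma~\ref{lem:track}, the solution from $\nu_0$ satisfies $|z(1)-\Psi_1(0)|\leq\delta$ and lies in $\KK$ for $1\leq\tau\leq2$.
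By \eqref{eq:K}, it lies in $\KK$ for all $\tau\geq1$ and satisfies (i) with accuracy $\delta'$.
By \eqref{eq:loss}, it satisfies (ii) with accuracy $C_1\sqrt\delta+\delta$.
Both accuracies tend to zero with $\delta$.
Returning to the original variables gives $c_2=\rho_1\varsigma\omega$ and divides $c_3$ by $\theta$.
\end{proof}

\subsection{Periodic, stationary, and chaotic solutions}

We regard $\KK_0$ as a compact convex subset of the dual of the Banach space of bounded Lipschitz functions.
In each part below, we choose $\Theta$ first and $\delta$ last.

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}\textup{(i)}]
Identify $\RR^2$ with $\CC$ and write $\hat z\defeq1+4z$.
Choose an inward field $\Theta$ whose flow on $\{|\hat z|\leq3/2\}$ is given by
\begin{equation*}
\frac{\mathrm d\hat z}{\mathrm d\tau}=2\pi i\hat z+(1-|\hat z|)\hat z.
\end{equation*}
The circle $|\hat z|=1$ is an attracting orbit of period one passing through $z=0$.
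Let $\mathcal A\defeq\{z:1/2\leq|\hat z|\leq3/2\}$ and $\KK_{\mathcal A}\defeq\{\mu\in\KK:p(\mu)\in\mathcal A\}$.

\textit{Step 1: persistent oscillation.}
For $1\leq\tau\leq2$, the sets $\Psi_\tau(\mathcal A)$ lie in a fixed compact subset of the interior of $\mathcal A$.
For small $\delta$, \eqref{eq:K} and iteration give $S_\tau\KK_{\mathcal A}\subset\KK_{\mathcal A}$ for all $\tau\geq1$.
By Lemma~\ref{lem:track}, the solution from $\nu_0$ lies in $\KK_{\mathcal A}$ for $1\leq\tau\leq2$, and hence for all $\tau\geq1$.

In one unit of time, every orbit of $\Psi$ in $\mathcal A$ meets both real half-axes of $\hat z$.
On the positive half-axis $|z|\leq1/8$, and on the negative one $|z|\geq3/8$.
By \eqref{eq:K}, starting from any law in $\KK_{\mathcal A}$, the quantity $|p|$ takes a value at most $1/8+\delta'$ and a value at least $3/8-\delta'$ within one unit of time.
With \eqref{eq:loss}, this proves (a).
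It also shows that $\KK_{\mathcal A}$ contains no stationary law.

\textit{Step 2: a periodic solution.}
Fix $r>0$ with $C_1re^L\leq1/100$.
Choose an integer $n_1\geq2$ so large that, with $\tau_*(z)\defeq n_1-\arg(\hat z)/(2\pi)$,
\begin{equation*}
|\Psi_{\tau_*(z)}(z)|\leq r/8\qquad\text{whenever }|z|\leq1/50.
\end{equation*}
Take $T=n_1+1$ and $\delta\leq1/100$.
If $\mu\in\NB(0,r)$, then Lemma~\ref{lem:track} gives $\mu'\defeq S_1\mu\in\KK_{\mathcal A}$ and $|p(\mu')|\leq1/50$.
By \eqref{eq:K}, the law $S_{\tau_*(p(\mu'))}\mu'$ lies in $\KK_{\mathcal A}$ and satisfies
\begin{equation*}
\EE|Y-y_0|\leq\delta+\sqrt{10}\,(r/8+\delta')\leq r
\end{equation*}
for small $\delta$.
We have thus defined a continuous map from $\NB(0,r)$ into itself.
By Schauder's theorem it has a fixed point.
This law is periodic, and it is not stationary because it belongs to $\KK_{\mathcal A}$.
A nonincreasing periodic function is constant, so (b) follows.

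\textit{Step 3: Lyapunov functionals.}
By Proposition~\ref{prop:reduction}(i), $\NB(0,r)$ contains a law $\mu$ with a smooth, compactly supported density.
Suppose that $\Phi$ is a lower semicontinuous strict Lyapunov functional with $\Phi(\mu)<\infty$.
The closure of $\{S_\tau\mu:\tau\geq2\}$ is a compact, forward invariant subset of $\KK_{\mathcal A}$, on which $\Phi$ attains a finite minimum.
Along the solution starting from a minimizer, $\Phi$ is constant.
The minimizer is therefore stationary, contradicting Step~1.
\end{proof}

For the next part we use Horn's fixed-point theorem \cite{Horn}.
Let $B_0\subset B_1\subset B_2$ be nonempty convex subsets of a Banach space, with $B_0$ and $B_2$ compact and $B_1$ relatively open in $B_2$.
If $P\colon B_2\to B_2$ is continuous and, for some integer $l\geq1$, $P^j(B_1)\subset B_0$ for $l\leq j\leq2l-1$, then $P$ has a fixed point in $B_0$.

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}\textup{(ii)}]
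Let $k=1$, and choose a smooth inward field with zeros $0<z_1<\dots<z_{j_0}<1$ at which $\Theta'<0$.
Fix $r>0$ so small that $C_1re^L<1$, that $4C_1\sqrt r<\min_{i\neq j}|z_i^2-z_j^2|$, and that each interval $I_j\defeq\{|z-z_j|\leq(C_1e^L+1)r\}$ lies in $\BB$ and in the basin of $z_j$.
Choose an integer $n_1\geq1$ such that $|\Psi_\tau(z)-z_j|\leq r/16$ for $z\in I_j$ and $\tau\geq n_1$, and take $T=2n_1+1$.

For small $\delta$, Lemma~\ref{lem:track} shows that $S_1$ maps $\NB(z_j,r)$ into $\{\mu\in\KK:p(\mu)\in I_j\}$.
As in the preceding proof, \eqref{eq:K} then gives
\begin{equation*}
S_\tau\NB(z_j,r)\subset\NB(z_j,r/2),\qquad n_1+1\leq\tau\leq2n_1+2.
\end{equation*}
Apply Horn's theorem with $P=S_{2^{-i}}$, $l=2^i(n_1+1)$, $B_0=\NB(z_j,r/2)$, $B_1=\{\mu\in\KK_0:\EE|Y-y_{z_j}|<r\}$, and $B_2=\KK_0$.
A limit point of the resulting fixed points, as $i\to\infty$, is fixed by $S_\tau$ for every dyadic $\tau$ and is therefore stationary.
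By \eqref{eq:loss}, the stationary laws obtained for different $j$ have different objective values when $\delta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}\textup{(iii)}]
We use two complex variables that are updated alternately, an idea due to Kuznetsov \cite{Kuznetsov}.
On $\CC^3$, consider
\begin{align*}
\dot z_0&=\pi iz_0+(1-|z_0|)z_0,\\
\dot z_1&=\Lambda\bigl(-\operatorname{Im}z_0-\tfrac12\bigr)_+(z_2-z_1),\\
\dot z_2&=\Lambda\bigl(\operatorname{Im}z_0-\tfrac12\bigr)_+\left(\frac{z_1^2}{\max\{|z_1|^2,1/4\}}-z_2\right).
\end{align*}
Let $\mathcal C\defeq\{|z_0-1|\leq1/4,\ 1/2\leq|z_1|\leq2,\ |z_2|\leq2\}$ and $\tau_*\defeq2-\arg(z_0)/\pi\in[1,3]$.
Starting from $\mathcal C$ and running for time $\tau_*$, first $z_2$ relaxes toward $z_1^2/|z_1|^2$ while $z_1$ is constant, and then $z_1$ relaxes toward $z_2$ while $z_2$ is constant.
At the end, $z_0$ is real and $|z_0-1|<1/4$.
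For large $\Lambda$, this return map sends $\mathcal C$ into its interior and doubles $\arg z_1$ up to an error of at most $1/2$.
These orbits have norm less than $4$.
After scaling the variables and $\mathcal C$ by $1/8$ and modifying the field outside the ball of radius $1/2$, we obtain an inward field $\Theta$ on $\RR^6$.

Take $T=3$, $\KK'\defeq\{\mu\in\KK:p(\mu)\in\mathcal C\}$, and $P\mu\defeq S_{\tau_*(p(\mu))}\mu$.
Let $\varphi(\mu)\in\RR/2\pi\mathbb Z$ be the argument of the $z_1$ coordinate of $p(\mu)$.
For small $\delta$, \eqref{eq:K} shows that $P$ maps $\KK'$ continuously into itself and that $\varphi\circ P=2\varphi+\Delta$, where $\Delta\colon\KK'\to[-1,1]$ is continuous.
The continuous function
\begin{equation*}
\bar\varphi\defeq\varphi+\sum_{j=0}^\infty2^{-j-1}\Delta\circ P^j
\end{equation*}
satisfies $\bar\varphi\circ P=2\bar\varphi$.
By Proposition~\ref{prop:reduction}(i) and (iv), the Dirac masses at $(y_z/\zeta,0,0)$ with $z=(1,e^{it},0)/8$, $0\leq t\leq2\pi$, form a loop in $\KK'$.
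On this loop $\varphi$, and hence $\bar\varphi$, has degree one.
Thus $\bar\varphi$ is onto and is the required factor map.
\end{proof}

\appendix

\section{Uniform approximation by neurons}

Since the noise carries neurons out of every bounded set, we need an approximation that is uniform on all of $\RR^d$.
See \cite{vanNuland} for uniform approximation on noncompact domains.
We prove a version for gradients and for networks without biases.

\begin{lem}\label{l:ridge}\label{lem:ridge}
Suppose that Assumption~\ref{asmp:phi} holds, $d\geq2$, and $U\in C_c^\infty(\RR^d)$ is odd.
For each $\delta>0$, there is a finite sum $\widetilde U(x)=\sum_ia_i\phi(x\cdot\xi_i)$ with $\sup_{\RR^d}|\nabla\widetilde U-\nabla U|\leq\delta$.
\end{lem}

\begin{proof}
We first show that the functions $t\mapsto\phi'(ct)$, $c>0$, span a dense subspace of $C_0([0,\infty))$.
Let a finite signed measure $\pi$ annihilate them.
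Letting $c\to\infty$ gives $\pi(\{0\})=0$.
If $\tilde\pi$ is the image of $\pi$ under the logarithm and $g(x)\defeq\phi'(e^x)-\phi'(2e^x)$, then $\int g(x+x')\,\tilde\pi(\mathrm dx')=0$ for all $x$.
The function $g$ is $O(e^{-|x|})$.
It is not identically zero, since otherwise $\phi'(2^j)$ would be independent of $j\in\mathbb Z$.
Its Fourier transform is therefore analytic, with isolated real zeros.
The Fourier transform of $\tilde\pi$ is continuous and vanishes outside a discrete set, so $\pi=0$.
The claim follows from the Hahn--Banach theorem.

Since $U$ is odd, $U(x)=\int\hat u(\xi)\sin(\xi\cdot x)\dd\xi$ for a real Schwartz function $\hat u$.
In polar coordinates,
\begin{equation*}
\nabla U(x)=\int_{\mathbb S^{d-1}}e\,g_e(e\cdot x)\dd e,
\qquad g_e(t)\defeq\int_0^\infty\hat u(re)\cos(rt)\,r^d\dd r.
\end{equation*}
By the Riemann--Lebesgue lemma, $e\mapsto g_e$ is a continuous map into the even functions in $C_0(\RR)$.
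Using the claim and a partition of unity, we approximate $g_e(t)$ uniformly by a finite sum $\sum_ja_j(e)\phi'(c_jt)$ with continuous coefficients.

It remains to approximate $\int e\,\phi'(c\,e\cdot x)\,\pi(\mathrm de)$ uniformly in $x$ by a finite sum, where $\pi$ is now a probability measure on the sphere.
Write $\phi'(t)=\int\mathbf 1_{\{t'<t\}}\phi''(t')\dd t'$ and $e_i=-1+\int_{-1}^1\mathbf 1_{\{t'<e_i\}}\dd t'$.
Since $\phi''$ is integrable, it suffices to approximate $\pi$ by a finitely supported measure, uniformly over intersections of at most two half-spaces.
These sets have finite Vapnik--Chervonenkis dimension, so the empirical measures of $\pi$ converge uniformly on them almost surely \cite{VC}.
Each resulting term is a multiple of the gradient of $\phi(c\,e\cdot x)$.
\end{proof}

\section{Proof of well-posedness}\label{sec:wp}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
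Fix $T>0$, and replace $\mu_t^x$ in \eqref{eq:adam} by a continuous curve $\nu_t$.
After subtracting $\rho_1sW_t$ from $M_t$, we obtain a pathwise ordinary differential equation with locally Lipschitz coefficients.
Variation of constants gives $V_t\geq0$, an upper bound for $V_t$, and $|M_t|\leq|M_0|+C+|O_t|$, where $O$ is an Ornstein--Uhlenbeck process starting from zero.
The equation therefore has a unique global solution.
This proves the last assertion and shows that exponential moments of the momentum are preserved.

Let $Z,Z'$ correspond to two curves $\nu,\nu'$ and the same Brownian motion.
Since
\begin{equation*}
\left|\frac m{\sqrt{v+\varepsilon}}-\frac{m'}{\sqrt{v'+\varepsilon}}\right|\leq C|m-m'|+C|m|\,|v-v'|,
\end{equation*}
Gronwall's inequality gives, for $t\leq T$,
\begin{equation*}
|Z_t-Z_t'|\leq\Xi\left(|Z_0-Z_0'|+\int_0^t\dBL(\nu_{t'},\nu'_{t'})\dd t'\right),
\qquad
\Xi\defeq C\exp\left(C|M_0|+C\int_0^T|O_t|\dd t\right).
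\end{equation*}
If $\Law(Z_0)\in\SCP_*$, then $\EE\Xi<\infty$, and
\begin{equation*}
\dBL\bigl(\Law(Z_t),\Law(Z_t')\bigr)\leq\EE\min\{2,\Xi|Z_0-Z_0'|\}+\EE\Xi\int_0^t\dBL(\nu_{t'},\nu'_{t'})\dd t'.
\end{equation*}
For $Z_0=Z_0'$, this shows that an iterate of $\nu\mapsto(\Law(X_t))_{t\leq T}$ is a contraction on $C([0,T];\SCP(\RR^d))$.
Existence, uniqueness, and the semiflow property follow.
For a weakly convergent sequence of initial laws, choose initial variables converging almost surely to $Z_0$.
The same inequality, dominated convergence, and Gronwall's inequality give convergence of the laws uniformly on $[0,T]$.
Since sample paths are continuous, the semiflow is jointly continuous.
\end{proof}

\end{document}
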